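# Residuals-based Offline Reinforcement Learning with Dependent Disturbances: A Doubly Exponential Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals-based offline reinforcement learning (RL) builds a simulator from a fitted drift and its residuals. Its guarantees rely on disturbances that are independent over time. We determine the minimax rate without this assumption. For Lipschitz drifts and $N$ episodes from a known randomized logger with adequate coverage, the optimal suboptimality is of order $N^{-2^{-H}}$ for a terminal cost at horizon $H$, and of order $(\log N)^{-\log_2(1/\gamma)}$ for discount factor $\gamma$. A residual replay algorithm attains these rates under arbitrary dependence. No learner does better, even with two candidate drifts and a known, stationary, 1-dependent disturbance law. For counterfactual prediction, the lower bound also holds under adaptive experimentation. If the disturbances have a smooth joint density, the same algorithm recovers the rate $N^{-1/2}$, with a factor exponential in $H$ that we show to be necessary.

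## I. INTRODUCTION

Many control problems in energy, transportation and healthcare have dynamics $s_t=f^\star(s_{t-1},a_{t-1})+\epsilon_t$, where the drift $f^\star$ is unknown and the disturbance is exogenous. Building on residuals-based sample average approximation [2], Zhu and Yu [1] proposed to fit the drift to logged data and to simulate new trajectories from the residuals. Their aims are to relax coverage requirements, to answer counterfactual queries and to train policies without interaction. Their model, like that of [3], draws a fresh independent disturbance at each step. Demand, weather and patient condition are serially dependent, however. How much of this program survives dependence?

Earlier work answers the question in three special cases. First, if the dynamics are known, recorded disturbance sequences can be replayed whatever their dependence [4]. Second, for a single step, randomizing the action removes the confounding and gives a root-$N$ rate [5]. Third, random inputs do the same for linear systems [6].

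For nonlinear systems, g-estimation [7] and CausalSim [8] seek a model whose reconstructed disturbances are independent of the randomization, and [9] gives identifiability conditions for one mechanism. We know of no minimax rate for the multistep nonlinear problem. In general partially observed models, off-policy evaluation has polynomial rates under mixing and per-step overlap [10], and can need exponentially many episodes under history-dependent logging [11].

In this paper, we show that the sample complexity of the nonlinear problem is *doubly* exponential in the horizon, and we find its exact exponent. The table gives the error for a terminal cost. The parameter $M$ measures the roughness of the disturbance density.

| Disturbances | Upper bound | Lower bound |
|---|---|---|
| Independent, zero mean (fixed $H$) | $N^{-1/2}$ | $N^{-1/2}$ (classical) |
| Dependent, smooth density (large $N$) | $\sqrt H\,(7M)^{H-1}N^{-1/2}$ | $(M/7)^{H-1}N^{-1/2}$ |
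| Dependent, arbitrary law | $N^{-2^{-H}}$ | $N^{-2^{-H}}$ |

Under discounting the last row becomes $(\log N)^{-\log_2(1/\gamma)}$, even when the stability condition $\gamma L_f<1$ of [1] holds. Both new lower bounds use stationary Markov disturbances that are exactly independent at lag two, so a mixing-rate assumption cannot remove them. The cause is a masking effect. A drift error of size $\theta$ at one step can hide an error of size $\sqrt\theta$ at the next step, and no larger one.

Section II states the model. Section III develops the algorithm and its guarantees. Section IV proves the lower bounds, and Section V concludes.

## II. PRELIMINARIES

### A. Additive-noise Control with Dependent Disturbances

States lie in a Euclidean space, the initial state $s_0$ is fixed, and all maps are Borel. Writing $x_t=(s_t,a_t)$, the system is
$$s_t=f^\star(x_{t-1})+\epsilon_t,\qquad t\ge1 .$$
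The drift belongs to a known finite class $\mathcal F$. We normalize so that $\|f(x)\|\le1$ for all $f\in\mathcal F$ and $\|\epsilon_t\|\le1$. The joint law of $(\epsilon_t)$ is unknown and otherwise arbitrary. It is *1-dependent* if $(\epsilon_j)_{j\le t}$ is independent of $(\epsilon_j)_{j\ge t+2}$ for every $t$.

The cost $c(x)\in[0,1]$ is known. Given weights $\lambda_t\ge0$ with $\sum_{t\ge1}\lambda_t=1$, the objective is
$$J(\pi)=\mathbb E\sum_{t\ge1}\lambda_t\,c(x^\pi_t).$$
The *terminal* problem has $\lambda_H=1$, and its episodes end at time $H$. The *discounted* problem has $\lambda_t=(1-\gamma)\gamma^{t-1}$ with $\gamma\in(0,1)$.

**Offline data.** The learner competes with a finite class $\Pi$ of policies $a_t=\pi_t(s_t,U_t)$. It observes $N$ independent episodes from a known logger $a_t=b_t(s_t,U_t,W)$. The seeds $W,U_0,U_1,\dots$ are independent of each other and of the disturbances. The seed $W$ allows randomization once per episode, as in a clinical trial.

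### B. Residuals-based Simulation

The method of [1] regresses $s_t$ on $x_{t-1}$ and resamples the pooled residuals independently. Dependence defeats both steps. Resampling discards the dependence, and the regression is biased because $s_{t-1}$ contains $\epsilon_{t-1}$. For example, if $f^\star=0$ and $\epsilon_t=\zeta_t+\zeta_{t-1}$ with i.i.d. scalar $\zeta_t$, the least-squares slope is $1/2$.

We therefore keep each episode's residuals in their original order, as in counterfactual policy evaluation [12]. Fix a candidate $f$ and put $\Delta=f^\star-f$. Its residuals on a logged episode $(x_t)$ are
$$e_t=s_t-f(x_{t-1})=\epsilon_t+\Delta(x_{t-1}),\qquad \|e_t\|\le3 .$$

Let $\nu\in\Pi\cup\{b\}$ be a controller with fresh seeds. Using the same seeds in both, define its *counterfactual* and its *replay* from $s_0$ by
$$s^\nu_t=f^\star(x^\nu_{t-1})+\epsilon_t,\qquad \hat s^\nu_t=f(\hat x^\nu_{t-1})+e_t .$$
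The replay can be computed from the data, and it equals the counterfactual when $f=f^\star$. We call $(x^b_t)$ the *twin* of the logged episode. Suppressing the dependence on $f$, let
$$R^\nu_t=\mathbb E\|\hat s^\nu_t-s^\nu_t\|,\qquad d^\nu_t=\mathbb E\|\Delta(x_{t-1})-\Delta(x^\nu_{t-1})\| .$$
Thus $R^\nu_t$ is the mean error of $f$ on a counterfactual query about a fresh episode.

## III. OFFLINE RL BY RESIDUAL REPLAY

In this section, we replace the regression step by a test that compares each episode with its replayed twin. We then derive finite sample guarantees.

### A. The Twin Test

**Assumption 1.** There is $L>0$ such that, for every $f\in\mathcal F$, every decision rule $\mu$ of the form $\pi_t$ or $b_t(\cdot,\cdot,w)$, and all $s,s'$,
$$\mathbb E\|f(s,\mu(s,U_t))-f(s',\mu(s',U_t))\|\le L\|s-s'\| .$$
For the rules $\pi_t$, the same inequality holds for $c$ with constant 1.

For open-loop rules, this follows from the Lipschitz assumptions of [1] after scaling the cost. No stability is required.

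**Lemma 1.** Under Assumption 1, $R^\nu_0=0$ and $R^\nu_t\le LR^\nu_{t-1}+d^\nu_t$. Moreover, $R^\nu_t\le4$ and $d^\nu_t\le4$.

*Proof.* By definition,
$$\hat s^\nu_t-s^\nu_t=f(\hat x^\nu_{t-1})-f(x^\nu_{t-1})+\Delta(x_{t-1})-\Delta(x^\nu_{t-1}).\tag{1}$$
The fresh seed $U_{t-1}$ is independent of both states at time $t-1$ and of $W$, so Assumption 1 gives the recursion. After cancellation, (1) is a signed sum of four drift values, as is the vector defining $d^\nu_t$. ∎

For $r\ge0$, let $\psi_r(u)=u/\max(\|u\|,r)$, with $\psi_0(0)=0$. This map is odd, has norm at most 1, and satisfies $\langle u,\psi_r(u)\rangle\ge\|u\|-r$. For $r>0$ it is the projection of $u/r$ onto the unit ball, so it is $(1/r)$-Lipschitz.

For $f,g\in\mathcal F$, define the **twin statistic**
$$Z_{t,r}(f,g)=\Big\langle e_t,\ \psi_r\big((g-f)(x_{t-1})-(g-f)(\hat x^b_{t-1})\big)\Big\rangle\in[-3,3],$$
where the residual and the replay use $f$. Testing residuals against the randomization is the principle of [5], [7]. The new difficulty is that a wrong candidate also produces a wrong twin. The next lemma bounds the resulting bias.

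**Lemma 2.** For all $g,t,r$, we have $\mathbb EZ_{t,r}(f^\star,g)=0$. Under Assumption 1, for every $f$ and $r>0$,
$$d^b_t\le 2\,\mathbb EZ_{t,r}(f,f^\star)+r+\frac{12L}{r}R^b_{t-1}.\tag{2}$$

*Proof.* Given the disturbances, the logged episode and its twin are exchangeable. If $f=f^\star$, then $e_t=\epsilon_t$ and $\hat x^b=x^b$. Exchanging the two episodes changes the sign of $Z_{t,r}$, so its mean is zero.

For general $f$, put $D=\Delta(x_{t-1})-\Delta(x^b_{t-1})$ and $\tilde Z=\langle\epsilon_t+\Delta(x_{t-1}),\psi_r(D)\rangle$. The exchange turns $\tilde Z$ into $-\langle\epsilon_t+\Delta(x^b_{t-1}),\psi_r(D)\rangle$. Adding the two gives
$$2\,\mathbb E\tilde Z=\mathbb E\langle D,\psi_r(D)\rangle\ge d^b_t-r .$$
Applying Assumption 1 to $f$ and $f^\star$,
$$\mathbb E|Z_{t,r}(f,f^\star)-\tilde Z|\le\frac3r\,\mathbb E\|\Delta(\hat x^b_{t-1})-\Delta(x^b_{t-1})\|\le\frac{6L}{r}R^b_{t-1}.$$
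These two bounds give (2). ∎

Optimizing $r$ in (2) produces the square root of the previous error, which motivates the following scales. For $\delta\in(0,1)$, let
$$\iota=\log\frac{5|\mathcal F|^2|\Pi|}{\delta},\qquad r_t=\Big(\frac\iota N\Big)^{2^{-t}},\qquad \xi_t=3\sqrt{\frac{2(\iota+t)}N}.$$
We assume $N\ge\iota$, since the bounds below are trivial otherwise.

**Algorithm 1 (Twin-tested residual replay).**

1. For each logged episode, draw fresh seeds. Replay the logger and every $\pi\in\Pi$ under every $f\in\mathcal F$.
2. Let $\mathcal V$ contain those $f$ for which the sample mean of $Z_{t,r}(f,g)$ is at most $\xi_t$ for all $g\in\mathcal F$, all $t$ and both $r\in\{0,48Lr_t\}$.
3. Let $\hat J_f(\pi)$ be the sample mean of $\sum_t\lambda_tc(\hat x^\pi_t)$. Return $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{f\in\mathcal V}\hat J_f(\pi)$, or any policy if $\mathcal V$ is empty.

Step 3 is pessimism over a set of plausible models, as in [13].

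### B. Finite Sample Guarantees

**Assumption 2.** For the comparator $\pi\in\Pi$, there is $C\ge1$ such that $d^\pi_t\le C\,d^b_t$ for all $f\in\mathcal F$ and all $t$.

This is a coverage condition relative to the model class, in the spirit of [13], and it allows extrapolation to unseen state-action pairs. It involves differences because an error shared by all logged controllers can be absorbed into the disturbance. It holds in each of the following cases.

- Given the disturbances, $x^\pi_t$ has density at most $C$ with respect to $x^b_t$.
- All candidates agree on a baseline action, the logger plays that action throughout with probability $p$, and the usual concentrability coefficient of $\pi$ is $C_0$. Then $d^b_t\ge p\,\mathbb E\|\Delta(x_{t-1})\|$ and $d^\pi_t\le(1+C_0)\mathbb E\|\Delta(x_{t-1})\|$, so $C=(1+C_0)/p$ suffices.

**Lemma 3.** Under Assumption 1, the following holds with probability at least $1-\delta$. The set $\mathcal V$ contains $f^\star$. Every $f\in\mathcal V$ satisfies $\mathbb EZ_{t,r}(f,f^\star)\le2\xi_t$ for all tested $(t,r)$. For all $\pi\in\Pi$,
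$$J(\hat\pi)-J(\pi)\le2r_1+\max_{f\in\mathcal V}\sum_t\lambda_tR^\pi_t .\tag{3}$$

*Proof.* By Hoeffding's inequality, a sample mean of $Z_{t,r}$ deviates from its expectation by more than $\xi_t$ with probability at most $2e^{-\iota-t}$. Likewise, $\hat J_f(\pi)$ deviates by more than $r_1$ with probability at most $2e^{-\iota}$. The total failure probability is at most $(3|\mathcal F|^2+2|\mathcal F||\Pi|)e^{-\iota}\le\delta$.

Outside this event, the first two claims follow from Lemma 2 and the definition of $\mathcal V$. Moreover,
$$J(\hat\pi)\le\hat J_{f^\star}(\hat\pi)+r_1\le\max_{f\in\mathcal V}\hat J_f(\pi)+r_1\le\max_{f\in\mathcal V}\mathbb E\hat J_f(\pi)+2r_1 .$$
For each fixed $f$, Assumption 1 gives $\mathbb E\hat J_f(\pi)\le J(\pi)+\sum_t\lambda_tR^\pi_t$. ∎

**Theorem 1 (Arbitrary dependence).** Suppose Assumption 1 holds, and let $K=48(1+2L)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfying Assumption 2 obeys
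$$J(\hat\pi)-J(\pi)\le3CK\sum_{t\ge1}\lambda_t\Big(\frac\iota N\Big)^{2^{-t}},$$
and every $f\in\mathcal V$ has counterfactual error $R^\pi_t\le2CK(\iota/N)^{2^{-t}}$ for all $t$.

*Proof.* Work on the event of Lemma 3 and fix $f\in\mathcal V$. We show by induction that
$$R^b_t\le Kr_t,\qquad R^\pi_t\le2CKr_t .$$
Both hold at $t=0$. If $r_t>1/(4L+2)$, then $Kr_t>4$ and both follow from Lemma 1.

Suppose $r_t\le1/(4L+2)$. For $j\le t$ we have $r_{j-1}=r_j^2\le r_j/2$, so $r_t\ge2^{t-1}r_1$. Since $\iota\ge1$ and $2(1+t)\le4^t$, this gives $\xi_t\le6r_t$. Applying (2) with $r=48Lr_t$,
$$d^b_t\le24r_t+48Lr_t+\frac{Kr_t^2}{4r_t}=\frac34Kr_t .$$
Because $Lr_t\le1/4$, Lemma 1 yields
$$R^b_t\le LKr_t^2+\tfrac34Kr_t\le Kr_t,\qquad R^\pi_t\le2CKLr_t^2+CKr_t\le2CKr_t .$$
This completes the induction. The policy bound follows from (3) and $r_1\le r_t$. ∎

For comparison, suppose the disturbances are independent with mean zero. The simpler statistic $\langle e_t,\psi_0((g-f)(x_{t-1}))\rangle$ then has mean zero when $f=f^\star$, and mean at least $d^b_t/2$ when $g=f^\star$. Using it in Step 2 gives $d^b_t\le4\xi_t$. By Lemma 1, the error is then of order $N^{-1/2}$ for fixed $H$, and also under discounting if $\gamma L<1$.

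### C. Disturbances with a Smooth Density

**Assumption 3.** All values of $f-g$, for $f,g\in\mathcal F$, lie in a subspace $V$. Almost surely, for all $j$ and $u\in V$, the conditional laws of $(\epsilon_j+u,\epsilon_{j+1},\dots)$ and $(\epsilon_j,\epsilon_{j+1},\dots)$ given $\epsilon_{<j}$ are within total variation distance $M\|u\|$.

An example is an arbitrary process plus independent i.i.d. jitter with a smooth, compactly supported density on $V$. Algorithm 1 does not need to know $M$.

**Theorem 2 (Smooth dependence).** Suppose Assumptions 1 and 3 hold, and let $Q=\max(1+6M,2L)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfying Assumption 2 obeys
$$J(\hat\pi)-J(\pi)\le26C\sum_{t\ge1}\lambda_t\min\{1,\xi_tQ^{t-1}\}.$$

*Proof.* Work on the event of Lemma 3, and fix $f\in\mathcal V$ and $t$. Write $Z(\omega,\omega',\epsilon)$ for $Z_{t,0}(f,f^\star)$ as a function of the logged seeds, the twin's seeds and the disturbances. Let
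$$\hat D_j=\Delta(x_{j-1})-\Delta(\hat x^b_{j-1})\in V,\qquad \hat d_j=\mathbb E\|\hat D_j\| .$$
Define $\tilde\epsilon_j=\epsilon_j+\hat D_j$ for $j<t$, and $\tilde\epsilon_t=\epsilon_t$.

For $j<t$ we have $f^\star(\hat x^b_{j-1})+\tilde\epsilon_j=f(\hat x^b_{j-1})+e_j=\hat s^b_j$. Hence the true system with seeds $\omega'$ and disturbances $\tilde\epsilon$ follows $\hat x^b$ up to time $t-1$. Its residuals before time $t$ are again $e_j$, so replaying it with seeds $\omega$ returns $x$. Therefore
$$Z(\omega',\omega,\tilde\epsilon)=-\langle\epsilon_t+\Delta(\hat x^b_{t-1}),\psi_0(\hat D_t)\rangle,\qquad Z(\omega,\omega',\epsilon)+Z(\omega',\omega,\tilde\epsilon)=\|\hat D_t\| .$$

Now replace $\epsilon_j$ by $\tilde\epsilon_j$ for $j=1,\dots,t-1$ in turn. Given the seeds and $\epsilon_{<j}$, the entries already replaced and the shift $\hat D_j$ are constants. By Assumption 3, step $j$ changes the joint law by at most $M\hat d_j$ in total variation. Since $|Z|\le3$ and the two sets of seeds are exchangeable,
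$$\hat d_t\le2\,\mathbb EZ+6M\sum_{j<t}\hat d_j\le4\xi_t+6M\sum_{j<t}\hat d_j .$$
As $\xi_t$ is increasing, induction gives $\hat d_t\le q_t:=4\xi_tQ^{t-1}$. Note that $2Lq_{t-1}\le q_t$.

The identity $\hat s^b_t-s^b_t=f^\star(\hat x^b_{t-1})-f^\star(x^b_{t-1})+\hat D_t$ gives $R^b_t\le LR^b_{t-1}+q_t$, so $R^b_t\le2q_t$. It follows that $d^b_t\le\hat d_t+2LR^b_{t-1}\le3q_t$. Lemma 1 then gives $R^\pi_t\le\min\{4,6Cq_t\}$, and (3) finishes the proof. ∎

Thus the discounted rate is $N^{-1/2}$ when $\gamma Q<1$. The roughness of the disturbances enters in the same way as an expansion rate of the dynamics.

## IV. LOWER BOUNDS

We use the two-point method [14] with the symmetric density
$$q(u)=\frac{\cos^2(u/4)}{2\pi},\qquad |u|\le2\pi .$$
A variable $\alpha\sim q$ is uniform modulo $2\pi$, because $q(u)+q(u-2\pi)$ is constant on $[0,2\pi]$. Also, $\int((\sqrt q)')^2=1/16$. Hence $\int(\sqrt{q(\cdot-u)}-\sqrt q)^2\le u^2/16$. By tensorization of the Hellinger distance,
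$$\mathrm{TV}\big(q^{\otimes N},q(\cdot-u)^{\otimes N}\big)\le\sqrt N\,|u|/4 .\tag{4}$$

**Lemma 4.** Consider two models indexed by $\sigma=\pm1$. Suppose the data can be generated, without knowing $\sigma$, from $N$ independent copies of $\alpha+\sigma\eta$, where $0<\eta\le1/(2\sqrt N)$. Suppose also that the losses of any output under the two models sum to at least $2\varepsilon$. Then every learner, under one of the models, has loss at least $\varepsilon$ with probability at least $3/8$.

*Proof.* By (4), the two laws of the output are within total variation $1/4$. Every output has loss at least $\varepsilon$ in some model, so the two failure probabilities sum to at least $3/4$. ∎

### A. The Doubly Exponential Rate

Suppose a phase has been shifted by an undetectable amount $\theta$. If the next disturbance depends on $m$ times that phase, then a shift of $m\theta$ is hidden at the next step. The drift producing this shift has amplitude $m\theta$ and frequency $m$. It is Lipschitz as long as $m^2\theta$ is bounded, which permits $m\theta\approx\sqrt\theta$.

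**Theorem 3.** Let $L>0$, $T\ge3$ and $N\ge1$. Put $\varrho=1$ if $L>1$ and $\varrho=L/2$ otherwise. There is a problem with four actions, $\mathcal F=\{f^+,f^-\}$, $\Pi=\{\pi^+,\pi^-\}$ and one known disturbance law, with the following properties.

1. The disturbances form a zero-mean, stationary, 1-dependent Markov chain.
2. Both drifts are $L$-Lipschitz in the state for each action. Assumption 1 holds, and both policies satisfy Assumption 2 with $C=3$ under either drift.
3. At every time $t<T$, the state-action law of every policy has density at most 8 with respect to the logged law.
4. Under $f^\sigma$, the policy $\pi^\sigma$ is optimal among all history-dependent policies.
5. For every learner, even one returning a history-dependent policy, there is $\sigma$ such that under $f^\sigma$, with probability at least $3/8$,
$$J(\hat\pi)-J(\pi^\sigma)\ge c_L\,\lambda_T\,\varrho^T N^{-2^{-T}} .$$
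Here $c_L>0$ depends only on $L$.

*Proof.* **Scales.** Let $\kappa=\min(1/10,L-1)$ if $L>1$, and $\kappa=1/10$ otherwise. Define
$$\theta_1=\kappa^2N^{-1/2},\qquad m_k=\big\lfloor\kappa/\sqrt{\theta_{k-1}}\big\rfloor,\qquad\theta_k=m_k\theta_{k-1}.$$
By induction, $m_k\ge1$ and $\theta_k\le m_k\theta_k\le\kappa^2$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we also have $4\theta_k/\kappa^2\ge(4\theta_{k-1}/\kappa^2)^{1/2}$. Hence
$$\theta_T\ge\tfrac14\kappa^2N^{-2^{-T}}.\tag{5}$$

**Drifts.** Actions are pairs $(a',a'')\in\{\pm1\}^2$. The state has the following coordinates, where the superscript is called the *level*:

- real coordinates $y^0,\dots,y^{T-1}$, $w^1$ and $w^T$;
- complex coordinates $w^2,\dots,w^{T-1}$ and $z^1,\dots,z^{T-1}$.

Initially $y^0=\kappa$ and all other coordinates vanish. Let $[u]$ denote projection onto the closed unit disc. Define
$$g^1=a'[y^0/\kappa],\qquad g^k=[y^{k-1}/\kappa]\quad(1<k<T),\qquad g^T=a''[y^{T-1}/\kappa],$$
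$$v^2=e^{im_2w^1}[z^1],\qquad v^k=[w^{k-1}]^{m_k}[z^{k-1}]\quad(2<k\le T).$$
The drift $f^\sigma$ sends $y^0$ and every $z^k$ to zero. Its other components are
$$y^1\leftarrow a'y^0,\qquad y^k\leftarrow y^{k-1}\quad(1<k<T-1),\qquad y^{T-1}\leftarrow|y^{T-2}|,$$
$$w^1\leftarrow\sigma g^1\theta_1,\qquad w^k\leftarrow(1-e^{-i\sigma g^k\theta_k})v^k\quad(1<k<T),\qquad w^T\leftarrow\operatorname{Im}\big((1-e^{-i\sigma g^T\theta_T})v^T\big).$$

**Disturbances.** For $t\in\mathbb Z$, take independent variables $\alpha_t\sim q$ and uniform angles $\chi^k_t$. Put
$$\phi^1_t=\alpha_t,\qquad\phi^k_t=m_k\phi^{k-1}_{t-1}+\chi^{k-1}_{t-1}.$$
The disturbance $\epsilon_t$ adds $\alpha_t$ to $w^1$, adds $e^{i\phi^k_t}$ to $w^k$ for $1<k<T$, adds $\sin\phi^T_t$ to $w^T$, and adds $e^{i\chi^k_t}$ to $z^k$.

This process is stationary with mean zero. It is Markov because the $m_k$ are integers. Given all variables up to time $t$ and $\alpha_{t+1}$, the angles $\chi^k_{t+1}$ make $\phi^2_{t+2},\dots,\phi^T_{t+2}$ independent and uniform modulo $2\pi$. Hence the process is 1-dependent, which proves claim 1.

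**Policies.** The logger draws a fair sign $W$ and sets $a'_0=a''_{T-1}=W$. All its other action components are independent fair signs. The policy $\pi^\sigma$ always plays $a'=1$ and $a''=-\sigma\operatorname{sgn}(\operatorname{Re}v^T)$, with $\operatorname{sgn}0=1$.

**Normalization.** The actual state consists of the rescaled coordinates $\varrho^ky^k$ and $\varrho^k2^{k-T-2}(w^k,z^k)$. In these coordinates,
$$\|\epsilon_t\|^2\le\tfrac1{16}\Big(\tfrac{4\pi^2+1}{16}+\tfrac83\Big)<1 .$$
The cost is $c=\frac12(1+[\varrho^Tw^T/4])$, which is $\frac12$-Lipschitz.

Fix an action. Before rescaling, a change of state changes the drift of $w^k$ by at most
$$\kappa^2\big(|\delta w^{k-1}|+|\delta z^{k-1}|\big)+\kappa|\delta y^{k-1}| .$$
Each level depends only on the preceding one. After rescaling, the $w$-part of the drift is therefore $\varrho\kappa$-Lipschitz and the $y$-part is $\varrho$-Lipschitz. The total is at most $\varrho(1+\kappa)\le L$.

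Next, observe that
$$\operatorname{Im}\big((1-e^{-i\vartheta})v\big)=(1-\cos\vartheta)\operatorname{Im}v+\sin\vartheta\,\operatorname{Re}v.\tag{6}$$
Thus following $\pi^\pm$ is the same as fixing an action and replacing $v^T$ by $|\operatorname{Re}v^T|+i\operatorname{Im}v^T$. This replacement is 1-Lipschitz, so Assumption 1 holds. Finally, we project the drifts onto the unit ball. This preserves the Lipschitz bounds and has no effect at the states visited below.

**Trajectories.** The coordinate $y^k_t$ is nonzero only when $k=t$. Consequently, every $z^k_t$, and every $w^k_t$ with $k\ne t$, equals its disturbance. None of these involves $\alpha_1$.

On the diagonal $k=t$, we have $w^1_1=\alpha_1+\sigma a'_0\theta_1$. By induction, under every policy,
$$v^k(s_{k-1})=e^{i(\phi^k_k+\sigma a'_0\theta_k)}\quad(2\le k\le T),\qquad w^k_k=v^k(s_{k-1})\quad(2\le k<T).\tag{7}$$
Indeed, the first identity makes the drift of $w^k$ equal to $v^k-e^{i\phi^k_k}$, and the disturbance cancels the second term. The first identity at level $k+1$ then follows from the definitions of $v^{k+1}$, $\phi^{k+1}$ and $\theta_{k+1}$. If $a''_{T-1}=a'_0$, the same cancellation gives $w^T_T=\operatorname{Im}v^T(s_{T-1})$.

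Hence $\sigma$ affects a logged episode only through $w^1_1$. The same is true of the history up to time $T-1$ under any policy. Since $q$ is symmetric, $w^1_1$ can be generated as $a'_0(\alpha+\sigma\theta_1)$. So the data condition of Lemma 4 holds with $\eta=\theta_1$.

**Coverage.** Before time $T$, the state depends on the actions only through $a'_0$. At time $T-1$ its law does not depend on $a'_0$ either, because $y^{T-1}=\kappa$ and $w^{T-1}$ is uniform and independent of the other coordinates. At every $t<T$, the logged action is therefore uniform and independent of the state. The state density ratio is at most 2, which proves claim 3.

Let $\Delta=f^\sigma-f^{-\sigma}$. For $t>T$ we have $\Delta(x_{t-1})=0$. For $t<T$, the value $\Delta(x_{t-1})$ depends on the controller only through $a'_0$, so $d^\pi_t=d^b_t$.

For $t=T$, let $X=\operatorname{Re}v^T(s_{T-1})$ and $A=\frac12\varrho^T\sin\theta_T$. By (7), $v^T(s_{T-1})$ is uniform on the circle under every policy, so $\mathbb E|X|=2/\pi$. By (6), the only nonzero coordinate of $\Delta(x_{T-1})$ is $\sigma Aa''_{T-1}X$. Thus $d^\pi_T\le4A/\pi$, while
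$$d^b_T=\tfrac A2\,\mathbb E\big|\cos(\phi^T_T+\theta_T)+\cos(\phi^T_T-\theta_T)\big|=\tfrac{2A}\pi\cos\theta_T .$$
The ratio is below 3, which completes claim 2.

**Suboptimality.** At times $t\ne T$, the coordinate $w^T$ has mean zero. By (6), every policy has objective value
$$\tfrac12+\tfrac14\lambda_TA\,\sigma\,\mathbb E_\sigma[a''_{T-1}X]$$
under $f^\sigma$. This proves claim 4.

Fix any policy. By (4), the laws of $(a''_{T-1},X)$ under the two models are within total variation $\theta_1/2$. Its two suboptimalities therefore sum to
$$\tfrac14\lambda_TA\Big(\tfrac4\pi+\mathbb E_+[a''_{T-1}X]-\mathbb E_-[a''_{T-1}X]\Big)\ge\tfrac14\lambda_TA\Big(\tfrac4\pi-\theta_1\Big)\ge\tfrac18\lambda_T\varrho^T\theta_T .$$
Lemma 4 and (5) give claim 5 with $c_L=\kappa^2/64$. ∎

We can now state the minimax rate. Fix $L$, $C\ge3$ and $n_0\ge2$, and consider all problems satisfying Assumption 1 with $|\mathcal F|,|\Pi|\le n_0$. Let $\mathcal E_N$ be the infimum of those $\varepsilon$ for which some learner guarantees, with probability at least $3/4$, that $J(\hat\pi)\le J(\pi)+\varepsilon$ for every $\pi\in\Pi$ satisfying Assumption 2.

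**Corollary 1 (Minimax rate).** Let $L>1$ and $N\ge256$. Then
$$\mathcal E_N\asymp N^{-2^{-H}}\quad\text{(terminal cost, }H\ge3),\qquad \mathcal E_N\asymp(\log N)^{-\log_2(1/\gamma)}\quad\text{(discounted cost)}.$$
The constants depend only on $L,C,n_0$ and, in the second case, on $\gamma$. The rates are unchanged if the disturbances are restricted to known, stationary, 1-dependent Markov chains. For $L\le1$, the first rate holds with constants that also depend on $H$.

*Proof.* With $\delta=1/4$, the quantity $\iota$ is bounded in terms of $n_0$, and $r_t\le\iota N^{-2^{-t}}$. The terminal case follows from Theorem 1 and from Theorem 3 with $T=H$.

In the discounted case, take $T=\lfloor\log_2\log_2N\rfloor\ge3$, so that $1/4<N^{-2^{-T}}\le1/2$. Theorem 3 gives $\mathcal E_N\ge c_L\lambda_T/4$. In the other direction,
$$\sum_t\lambda_tN^{-2^{-t}}\le\gamma^T\Big(1+\sum_{j\ge0}\gamma^{-j-1}2^{-2^j}\Big),$$
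and the series converges. Finally, $\gamma^T\asymp(\log N)^{-\log_2(1/\gamma)}$. ∎

Choosing $1<L<1/\gamma$ places the hard instances within the Lipschitz and stability conditions of [1]. At the discount factor $\gamma=0.99$ used in their experiments, the minimax error decays roughly as $(\log N)^{-0.0145}$.

The logger in Theorem 3 correlates two of its actions. Some such feature is necessary for policy learning: if every action has probability bounded below given the history, importance sampling gives a root-$N$ rate at fixed $H$. For counterfactual queries, no choice of logger helps.

**Proposition 1 (Counterfactuals under any design).** Let $L,T,N,\varrho$ be as in Theorem 3. There are two $L$-Lipschitz drifts, with the same disturbance law as there, for which the following holds. A learner runs $N$ episodes with adaptively chosen actions. It then receives a fresh episode with uniformly random actions and predicts that episode's state at time $T$ under a given constant action. Under one of the drifts, with probability at least $3/8$, its mean error is at least $c_L\varrho^TN^{-2^{-T}}$.

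*Proof.* Modify the construction by setting $y^{T-1}\leftarrow y^{T-2}$ and $g^T=[y^{T-1}/\kappa]$. Whatever the actions, $\sigma$ now affects an episode only through $w^1_1$, so the data condition of Lemma 4 holds.

Take a constant action with $a'=-1$. With probability $1/2$ the fresh episode has $a'_0=1$. In that case, write $e^{i\varphi}$ for the observed value of $v^T(s_{T-1})$. By (7), the counterfactual value of $w^T_T$ is $\sin(\varphi-2\sigma\theta_T)$. The two possible answers differ by $2\sin(2\theta_T)|\cos\varphi|$. By (4), the two mean errors of any predictor sum to at least
$$\tfrac14\varrho^T\sin(2\theta_T)\Big(\tfrac2\pi-\tfrac{\theta_1}2\Big)\ge\tfrac14\varrho^T\theta_T .$$
Lemma 4 and (5) complete the proof. ∎

This matches the exponent of the counterfactual bound in Theorem 1.

### B. The Exponential Factor under a Smooth Density

In Theorem 3, part of each disturbance is determined by the previous one. The next result shows that masking persists when the transition law has a smooth density.

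**Theorem 4.** Fix $L>0$, $H\ge3$ and $M\ge8$. For all sufficiently large $N$, there is a terminal problem with $|\mathcal F|=|\Pi|=2$ satisfying Assumptions 1–3 with $C=3$. Its disturbances form a known, stationary, 1-dependent Markov chain. Under one of the two drifts, with probability at least $3/8$, any given learner has suboptimality at least
$$\tfrac1{32}(M/7)^{H-1}N^{-1/2}.$$

*Proof.* Let $m=\lfloor M/2\rfloor-1\ge M/4$ and $\eta=1/(2\sqrt N)$. Constants in $O(\cdot)$ may depend on $L,H,M$. The actual state is $1/8$ times the state described below.

**Disturbances.** Let $\alpha_t=\sin(m\alpha_{t-1})+\zeta_t$, with i.i.d. $\zeta_t\sim q$ and $\alpha_0$ uniform modulo $2\pi$. Each $\alpha_t$ is uniform modulo $2\pi$ given the past. Hence $(\alpha_t)_{t\ge1}$ is stationary and 1-dependent, with mean zero and $|\alpha_t|\le2\pi+1<8$.

Shifting $\alpha_j$ alone by $u$ amounts to shifting $\zeta_j$ by $u$ and shifting $\zeta_{j+1}$ by an amount of size at most $m|u|$ that is determined by $\alpha_j$. By (4), the total variation distance is at most $(1+m)|u|/4$. After rescaling, the constant in Assumption 3 is $2(1+m)\le M$.

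**Dynamics.** Define $h_1(u)=u$ and
$$h_t(w_{<t};u)=\sin(mw_{t-1})-\sin\big(m(w_{t-1}-h_{t-1}(w_{<t-1};u))\big).$$
These functions are smooth, $2\pi$-periodic in each $w_j$, and zero at $u=0$. Their values and their gradients in $w$ are therefore $O(|u|)$, and
$$h_t=u\,m^{t-1}\prod_{1\le j<t}\cos(mw_j)+O(u^2).\tag{8}$$
Use the actions and logger of Theorem 3 with $T=H$. Let a scalar coordinate $w$ evolve by
$$w_t=h_t(w_{<t};\sigma a'_0\eta)+\alpha_t\quad(1\le t<H),\qquad w_H=h_H(w_{<H};\sigma a''_{H-1}\eta)+\alpha_H .$$
The cost is $\frac12(1+[w/8])$.

Under every policy, $w_1=\alpha_1+\sigma a'_0\eta$ and $w_t=\sin(mw_{t-1})+\zeta_t$ for $1<t<H$. Under the logger, the last identity also holds at $t=H$. So the data condition of Lemma 4 holds, and $w_1,\dots,w_{H-1}$ are independent and uniform modulo $2\pi$.

**Lipschitz realization.** Let $\beta=\min(L,1)/4$. Append two known delay lines of length $H$:
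$$p^0\leftarrow0,\quad p^1\leftarrow\beta a'p^0,\quad p^k\leftarrow\beta p^{k-1},\qquad y^1\leftarrow\beta w,\quad y^k\leftarrow\beta y^{k-1}.$$
Initially $p^0=1$ and all other coordinates vanish. Project this part of the drift onto the ball of radius 4, which has no effect on trajectories.

Reachable states with different values of $(t,a'_0)$ are separated by a distance independent of $\eta$. The past values of $w$ are linear functions of the state. On reachable states, the drift of $w$ thus has the form $G^\sigma_0(s,a')+G_1^{\sigma a''}(s)$. Here $G_0^\sigma$ gives the steps before $H$ and vanishes at time $H-1$, while $G_1^\pm$ gives step $H$ and vanishes earlier. Each function has size and Lipschitz constant $O(\eta)$. Extend them to all states with the same bounds, using McShane's extension and truncation.

Let $\pi^\sigma$ play $a'=1$ and choose $a''$ to minimize $G_1^{\sigma a''}(s)$. In closed loop, the last term becomes $\min(G_1^+,G_1^-)$ or $\max(G_1^+,G_1^-)$. Hence the normalization and Assumption 1 hold for large $N$. The subspace $V$ is the $w$-axis.

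**Coverage and suboptimality.** Write $h^\pm=h_H(w_{<H};\pm\eta)$. By (8),
$$\Gamma:=\mathbb E|h^+-h^-|=2\eta(2m/\pi)^{H-1}+O(\eta^2).$$
As before, $d^\pi_t=d^b_t$ for $t<H$. The values of $w$ under the two logged signs differ by $O(\eta)$, so $d^b_H=\Gamma/8+O(\eta^2)$, while $d^\pi_H\le\Gamma/4$. Thus $C=3$ suffices for large $N$.

The policy $\pi^\sigma$ is optimal under model $\sigma$. Any other policy has suboptimality
$$\tfrac1{16}\,\mathbb E_\sigma\big[h^{\sigma a''_{H-1}}-\min(h^+,h^-)\big].$$
The two integrands are $O(\eta)$ and sum to $|h^+-h^-|$. The two laws are within total variation $\eta/2$. The suboptimalities therefore sum to at least $\Gamma/16-O(\eta^2)$. Since $2m/\pi>M/7$, Lemma 4 gives the claim. ∎

For $M\ge\max(8,L)$ we have $Q\le7M$. Theorems 2 and 4 then show that each additional step multiplies the asymptotic minimax error by a factor of order $M$.

## V. CONCLUSIONS

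We determined the minimax rate of offline RL with an unknown Lipschitz drift and dependent additive disturbances. Residual replay remains valid under arbitrary dependence once regression is replaced by the twin test, and the resulting algorithm is rate optimal. Dependence over a single time step already changes the rate from $N^{-1/2}$ to $N^{-2^{-H}}$, or to a power of $\log N$ under discounting. Fast mixing does not prevent this, whereas a smooth joint density reduces the cost to a single exponential in the horizon.

The results are statistical and worst-case. Algorithm 1 enumerates finite classes, and the hard instances depend on $N$. Open directions include an efficient version of the twin test for neural models, and the exact power of $\log N$ for discounted problems with $L\le1$.
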